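# SHARP OVERSHOOT BOUNDS FOR SPLIT EQUILIBRIUM AND FIXED POINT ITERATIONS WITH PREDETERMINED VISCOSITY PARAMETERS

Claude

*Autonomous unpublished manuscript*

The algorithm of Abass, Ogbuisi and Mewomo for split equilibrium and fixed point problems involves a splitting operator $A$ and a strongly positive operator $D$, and it uses the norm of neither. We determine how far its iterates must stray, in the worst case, when the viscosity parameters are fixed in advance without knowledge of $L=\|D\|$. We normalize $\langle Dx,x\rangle\ge\|x\|^2$ and impose the usual endpoint and demiclosedness conditions. For self-adjoint $D$, the logarithm of the overshoot can be made $O(L/\log^aL)$ if and only if $a\le1$. With random parameters, its expectation can be made $O(L/\log^aL)$ if and only if $a\le2$, and the obstruction comes from split feasibility problems in the plane. For general multi-step methods with predetermined coefficients, it can be made $O(\sqrt L/\log^aL)$ if and only if $a\le1$. These thresholds are cases of one integral test. Without self-adjointness, neither randomization nor additional steps improves the first threshold.

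**Keywords:** split equilibrium problem; quasi-nonexpansive multi-valued mappings; strongly positive operator; lower bound; random step sizes.

**MSC2020:** 47H09, 47J25, 65K15, 90C25.

## 1. INTRODUCTION

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. We write $\mathcal H$ for the Hausdorff metric and $F(T)=\{p:p\in Tp\}$.

**Definition 1.1.** *A mapping $T$ from $C$ to the nonempty compact subsets of $C$ is quasi-nonexpansive if $\mathcal H(Tx,Tp)\le\|x-p\|$ for $x\in C$ and $p\in F(T)$. It is demiclosed if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$.*

**Definition 1.2.** *A bounded linear operator $D$ on $H_1$ is strongly positive with coefficient $\bar\tau>0$ if $\langle Dx,x\rangle\ge\bar\tau\|x\|^2$ for all $x$.*

Let $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ be monotone bifunctions that vanish on the diagonal. We assume that they are upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Put $EP(F_1)=\{x\in C:F_1(x,\cdot)\ge0\}$, and define $EP(F_2)$ likewise. The split equilibrium problem asks for a point of
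$$\Theta=\{p\in EP(F_1):Ap\in EP(F_2)\}.$$
When $F_1=F_2=0$ it is the split feasibility problem, and the resolvents $T_r^{F_1}$ and $T_r^{F_2}$ are the projections $P_C$ and $P_Q$.

For a nonexpansive mapping $T$, a $\mu$-contraction $f$ of $H_1$ and $0<\tau<\bar\tau/\mu$, Marino and Xu [14] studied the iteration
$$x_{n+1}=\gamma_n\tau f(x_n)+(I-\gamma_nD)Tx_n. \tag{1}$$
Kazmi and Rizvi [9] treated the split equilibrium problem with a step size that depends on $\|A\|$. Abass, Ogbuisi and Mewomo [1] used instead a self-adaptive step of the kind introduced by López et al. [12]. Their scheme for quasi-nonexpansive mappings $T_1,T_2,\dots$ is
$$\begin{cases}u_n=T^{F_1}_{r_n}(x_n-\xi_nA^*b_n),& b_n=(I-T_{r_n}^{F_2})Ax_n,\\ y_n=\lambda_0u_n+\sum_{i\ge1}\lambda_iz_n^i,& z_n^i\in T_iu_n,\\ x_{n+1}=\gamma_n\tau f(x_n)+(I-\gamma_nD)y_n.\end{cases} \tag{2}$$
Here the $\lambda_i$ are positive with sum $1$, $\inf r_n>0$, and the steps satisfy
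$$\varepsilon\le\xi_n\le\|b_n\|^2/\|A^*b_n\|^2\quad\text{whenever }b_n\ne0. \tag{3}$$
We call a positive sequence $\{\gamma_n\}$ a *schedule* if $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Theorem 3.1 of [1] asserts strong convergence of (2) to the point $q\in\Gamma:=\Theta\cap\bigcap_iF(T_i)$ satisfying
$$\langle(D-\tau f)q,q-p\rangle\le0\quad\text{for all }p\in\Gamma. \tag{4}$$

The hypotheses of that theorem mention neither $\|A\|$ nor $\|D\|$. Neither does the a priori estimate [1, (25)], which reads
$$\|x_n-q\|\le R:=\max\Big\{\|x_1-q\|,\ \frac{\|\tau f(q)-Dq\|}{\bar\tau-\tau\mu}\Big\}. \tag{5}$$
Its derivation, however, uses $\gamma_n<1/\|D\|$. This is harmless for convergence, since it holds for large $n$, but a schedule chosen without knowing $\|D\|$ cannot guarantee it from the start. We ask how much of (5) can be saved by the best choice of schedule. The failure of (5) is measured by the *overshoot*
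$$\Omega=\max\Big\{1,\ \sup_n\|x_n-q\|/R\Big\}.$$

The closest earlier results concern gradient methods with steps $cn^{-a}$. An exponential transient appears in the upper bounds of Bach and Moulines [4], and Yang, Li, Fatkhullin and He [18] showed that exponential dependence on the unknown smoothness constant does occur for such steps.

This does not settle the question, because a general schedule can hide long steps among short ones. When the condition number $L$ is known, doing so reduces the iteration count from order $L$ to $\sqrt L$ for linear equations [19]. It reduces the count to about $L^{0.79}$ for gradient descent, also with a projection [2, 5]; see [7, 11] for recent lower bounds. Random steps can help as well [3, 8]. We know of no earlier overshoot bound that covers every schedule.

Normalize $\bar\tau=1$ and let $\|D\|\le L$. Call $h:[1,\infty)\to(0,1]$ a *gauge* if it is nonincreasing and $\inf_Lh(L^2)/h(L)>0$. Under the standing assumptions of Section 2, we prove that each bound in the table below is attainable if and only if
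$$\int_1^\infty\frac{h(L)}{L}\,dL=\infty. \tag{H}$$

| Method | Operator $D$ | Bound |
|---|---|---|
| (2), deterministic schedule | self-adjoint or general | $\log\Omega=O(L\,h(L))$ |
| (2), random schedule | self-adjoint | $\mathbb E\log\Omega=O(L\,h(L)^2)$ |
| convergent nonadaptive method | self-adjoint | $\mathbb E\log\Omega=O(\sqrt L\,h(L))$ |
| convergent nonadaptive method | general | $\mathbb E\log\Omega=O(L\,h(L))$ |

Nonadaptive methods are defined before Theorem 3.3. They include inertial and multi-step schemes with prescribed coefficients.

In particular, no schedule keeps the overshoot of (2) below $\exp(O(L^\beta))$ with $\beta<1$, even for planar split feasibility problems with $A=I$. In Section 4 the same examples show that predetermined long steps cannot accelerate (2) in the worst case, even when $L$ is known. We also restore (5) for self-adjoint $D$ by choosing $\gamma_n$ adaptively.

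## 2. PRELIMINARIES

A *problem* consists of the spaces, sets and mappings in (2), together with $\tau$ and $x_1$. We require that $\Gamma\neq\emptyset$, $\bar\tau=1$, $\tau\mu<1$ and $R>0$. We also require that each $T_i$ is demiclosed and satisfies the endpoint condition $T_ip=\{p\}$ for $p\in\Gamma$. These last two conditions are not listed in [1, Theorem 3.1], but its proof uses them, in (24) and through Lemma 2.7. The set $\Gamma$ is then closed and convex, and (4) has a unique solution.

The weights $\lambda_i$, the numbers $r_n$ and $\varepsilon\in(0,\frac12)$ are arbitrary but fixed. A *run* is any sequence satisfying (2) and (3). A *random schedule* is a random sequence that is almost surely a schedule. In that case $\xi_n$ and $z_n^i$ must be measurable functions of $\gamma_1,\dots,\gamma_{n-1}$.

We always take $L\ge2$. The notation $X\lesssim Y$ means $X\le KY$ with $K$ independent of $L$, the problem, the run and any running indices.

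The resolvent $T_r^F$ is firmly nonexpansive with fixed point set $EP(F)$ [6]. By monotonicity, $\|x-T_r^Fx\|$ is nondecreasing in $r$. Put
$$e_n=y_n-q,\quad d_n=\tau f(x_n)-Dq,\quad \rho_n=\max\{R,\|x_n-q\|\},\quad B=D-I.$$

**Lemma 2.1.** *Let $y_n$ be obtained from $x_n$ as in (2) and (3), and put $w_n=x_n-\xi_nA^*b_n$. Then*
$$\Delta_n:=\|x_n-q\|^2-\|e_n\|^2\ge\xi_n\|b_n\|^2+\|w_n-u_n\|^2+\lambda_0\sum_{i\ge1}\lambda_i\|u_n-z_n^i\|^2, \tag{6}$$
*and $\|e_n\|,\|d_n\|\le\rho_n$. If $x_{n+1}$ is given by (2) with $\gamma_n\le\frac12$, then*
$$\|x_{n+1}-q\|^2\le(1-\gamma_n)\|e_n\|^2+\gamma_n\|d_n\|^2-2\gamma_n\langle Be_n,e_n\rangle+2\gamma_n^2\|Be_n\|^2. \tag{7}$$

*Proof.* Firm nonexpansiveness gives $\langle b_n,Ax_n-Aq\rangle\ge\|b_n\|^2$. By (3), therefore, $\|w_n-q\|^2\le\|x_n-q\|^2-\xi_n\|b_n\|^2$. It also gives $\|u_n-q\|^2\le\|w_n-q\|^2-\|w_n-u_n\|^2$. The endpoint condition gives $\|z_n^i-q\|\le\|u_n-q\|$. Now (6) follows from the identity for the squared norm of a convex combination. Moreover,
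$$\|d_n\|\le\tau\mu\|x_n-q\|+(1-\tau\mu)R\le\rho_n.$$

For (7), omit the indices and write $x_{n+1}-q=(1-\gamma)e+\gamma d-\gamma Be$. Its squared norm is
$$(1-\gamma)\|e\|^2+\gamma\|d\|^2-\gamma(1-\gamma)\|d-e\|^2-2\gamma\langle Be,e\rangle-2\gamma^2\langle d-e,Be\rangle+\gamma^2\|Be\|^2.$$
Use $2|\langle d-e,Be\rangle|\le\|d-e\|^2+\|Be\|^2$ and $\gamma^2\le\gamma(1-\gamma)$. □

The next lemma is a perturbed form of the convergence theorem in [1]. The argument is standard; compare [13].

**Lemma 2.2.** *Let $\{\gamma_n\}$ be a schedule, let $\{x_n\}$ be bounded, and let $y_n$ be obtained from $x_n$ as in (2) and (3). If*
$$x_{n+1}=y_n-\gamma_n(Dy_n-\tau f(x_n))+o(\gamma_n),$$
*then $x_n\to q$.*

*Proof.* The mapping $G=D-\tau f$ is strongly monotone with modulus $\eta=1-\tau\mu$. By (3) and (6), $\|x_n-y_n\|=O(\sqrt{\Delta_n})$. Expanding the square gives
$$\|x_{n+1}-q\|^2\le(1-2\eta\gamma_n)\|x_n-q\|^2+\gamma_n\delta_n,$$
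where
$$\delta_n=2\langle Gq,q-x_n\rangle+O(\sqrt{\Delta_n})-\Delta_n/\gamma_n+o(1).$$
By Xu's lemma ([17]; see [1, Lemma 2.4]), such a recursion forces $x_n\to q$ provided $\limsup\delta_n\le0$.

Suppose that $\delta_n\ge c>0$ along a subsequence. Along it $\Delta_n=O(\gamma_n)$, and we may assume $x_n\rightharpoonup p$. Let $r=\inf r_n$. By (3) and (6), the quantities $x_n-w_n$, $w_n-u_n$, $(I-T_r^{F_2})Ax_n$, $(I-T_r^{F_1})w_n$ and $d(u_n,T_iu_n)$ tend to zero. Demiclosedness of the resolvents and of the $T_i$ gives $p\in\Gamma$. Then (4) gives $\limsup\delta_n\le0$ along the subsequence, a contradiction. □

For a gauge $h$ put $h_j=h(2^j)$. Condition (H) is equivalent to $\sum h_j=\infty$.

**Lemma 2.3.** *For every gauge there is $c\ge0$ such that*
$$h_j\lesssim(1+k-j)^ch_k\qquad(1\le j\le k). \tag{8}$$
*In particular, $h(L)\gtrsim(\log L)^{-c}$. Let $\{\beta_k\}$ list the number $2^{-j}$ exactly $\lceil2^jh_j\rceil$ times, for $j=1,2,\dots$ in turn. Then*
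$$\sum_k\log(1+\beta_k^2X^2)\lesssim Xh(X)\qquad(X\ge1), \tag{9}$$
*and $\{\beta_k\}$ is a schedule if (H) holds.*

*Proof.* Choose $c$ with $h_j\le2^ch_{2j}$ for all $j$. Then $h_j\le(2k/j)^ch_k$, and $k/j\le1+k-j$. This proves (8), and hence $\lceil2^jh_j\rceil\lesssim2^jh_j$. If $2^{k-1}\le X<2^k$, the sum in (9) is at most a constant times
$$h_k\sum_{j\le k}2^j(1+k-j)^{c+1}+h_k\sum_{j>k}2^j4^{k-j}\lesssim2^kh_k\le2Xh(X).$$
Finally, $\sum\beta_k\ge\sum h_j$. □

Our last lemma is the classical necessity argument in Bernstein's weighted approximation problem [10].

**Lemma 2.4.** *Let $W_n$ be complex polynomials with $W_n(\mathrm i)=1$ and $W_n(y)\to0$ for almost every real $y$. Then*
$$\int_{\mathbb R}\frac{\log^+\sup_n|W_n(y)|}{1+y^2}\,dy=\infty.$$

*Proof.* Poisson's inequality for polynomials gives
$$0=\log|W_n(\mathrm i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|W_n(y)|}{1+y^2}\,dy.$$
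If the integral in the statement were finite, the right side would tend to $-\infty$ by Fatou's lemma. □

## 3. MAIN RESULTS

For a possibly random positive sequence $\{\gamma_k\}$ and $\alpha>0$, let
$$N_n(\alpha)=\#\{k\le n:\gamma_k\ge\alpha\},\qquad S_n(\alpha)=\sum_{k\le n,\ \gamma_k<\alpha}\gamma_k.$$
Suppressing $n$, put $M_j=\mathbb ES_n(2^{1-j})$ and $m_j=M_j-M_{j+1}$. Then
$$M_j=\sum_{i\ge j}m_i<\infty,\qquad \mathbb EN_n(2^{-j})\ge2^{j-1}m_j. \tag{10}$$
For a deterministic or random schedule, each $M_j$ tends to infinity with $n$.

**Theorem 3.1.** *Let $h$ be a gauge.*

*(i) If (H) holds, there is a schedule for which every run of every problem with $\|D\|\le L$ converges to $q$ and satisfies $\log\Omega\lesssim Lh(L)$.*

*(ii) If (H) fails, no schedule gives this bound, even if $H_1=\mathbb R^2$, $D$ is diagonal, and all $T_i$ equal one single-valued Lipschitz mapping.*

*Proof.* (i) Take $\gamma_n=\beta_n$. Strong positivity gives $\langle Bx,x\rangle\ge0$ and $\|Bx\|\le\|Dx\|$. So (7) yields $\rho_{n+1}^2\le(1+2\gamma_n^2L^2)\rho_n^2$. Since $\rho_1=R$, the claim follows from (9) and Lemma 2.2.

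(ii) Fix a schedule and $n,j\ge1$. Put $\nu=(1-\lambda_0)/2$ and $L=2^j(1+3\nu^{-2})$. Take
$$C=Q=\mathbb R^2,\quad A=I,\quad F_1=F_2=0,\quad f=0,\quad D=\operatorname{diag}(1,L),\quad x_1=(1,0).$$
Call an index $k\ge1$ *long* if $\gamma_k\ge2^{-j}$. All other indices, including $0$, are *short*.

We first construct the points $x_k=(s_k,t_k)$, and then the mapping. For $k\le n$, set
$$z_k=\begin{cases}\theta_k\|x_k\|(\operatorname{sgn}s_k,\operatorname{sgn}t_k)/\sqrt2,&\text{if $k$ or $k-1$ is long},\\ \theta_kx_k,&\text{otherwise},\end{cases}$$
where $\operatorname{sgn}0=1$ and $e^{-1/(3n)}<\theta_k<1$. Let $y_k=\lambda_0x_k+(1-\lambda_0)z_k$ and $x_{k+1}=(I-\gamma_kD)y_k$. In the first case both coordinates of $y_k$ have modulus at least $\nu\|x_k\|$.

Put $\ell_k=\|x_k\|$ if $k-1$ is long, and $\ell_k=|s_k|$ otherwise. Then $\ell_1=1$ and
$$\frac{\ell_{k+1}}{\ell_k}\ge\begin{cases}3/\nu,&k\text{ long},\\(1-\gamma_k)\nu,&k\text{ short and }k-1\text{ long},\\(1-\gamma_k)\theta_k,&k\text{ and }k-1\text{ short}.\end{cases}$$
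The second case occurs no more often than the first. Since $1-\gamma\ge e^{-2\gamma}$ on $[0,\frac12]$, we obtain
$$\log\|x_{n+1}\|\ge N_n(2^{-j})-2S_n(2^{-j})-1. \tag{11}$$

In every case $x_{k+1}$ is a nonconstant affine function of $\theta_k$. We can therefore choose the $\theta_k$ successively so that $x_1,\dots,x_n$ are distinct. Choose $\varrho>0$ smaller than every $\|x_k\|-\|z_k\|$ and such that the balls of radius $\varrho$ about these points are disjoint. Define
$$Tx=\sum_{k\le n}\big(1-\|x-x_k\|/\varrho\big)_+\,z_k.$$
This mapping is Lipschitz, $T0=0$, and $\|Tx\|<\|x\|$ for $x\neq0$. With $T_i=T$ we obtain a problem with $q=0$ and $R=1$ whose run begins with the points constructed.

If the claimed bound held, (10) and (11) would give
$$m_j\le2^{2-j}M_4+2^{1-j}+Kh_j\qquad(j\ge4),$$
with $K$ independent of $n$ and $j$. Summing, $M_4\le\frac12M_4+1+K\sum h_j$. If (H) fails, this bounds $M_4$ independently of $n$, a contradiction. □

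That example is tailored to the schedule. The next one is not, and it involves only two projections. A short step barely shrinks the iterate along the ray $C$. A long step throws it far to one side, and $P_Q$ converts part of this displacement into growth along $C$.

**Proposition 3.1.** *Let $\kappa=(64/\varepsilon)^2$, $0<\alpha\le\frac14$, $L\ge\kappa/\alpha$ and $\delta=64/(\varepsilon L\alpha)$. In $\mathbb R^2$ take $A=I$, $F_1=F_2=0$, $T_i=I$, $f=0$, $x_1=(1,0)$ and*
$$C=\{(s,0):s\ge0\},\quad Q=\{(s,t):|t|\le s\},\quad D=I+\frac L4\begin{pmatrix}\delta^2&\delta\\ \delta&1\end{pmatrix}.$$
*Then $\|D\|\le L$, $q=0$ and $R=1$. For all positive $\gamma_k$ and all steps satisfying (3),*
$$\log\|x_{n+1}\|\ge N_n(\alpha)-\Big(2+\frac{\kappa}{2L\alpha^2}\Big)S_n(\alpha). \tag{12}$$

*Proof.* We have $\delta\le\varepsilon/64$ and $\|D\|=1+L(1+\delta^2)/4\le L$. Also $\Gamma=C$, and $0$ solves (4).

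The first coordinate of $P_Q(s,t)$ is
$$\max\{s,\tfrac12(s+|t|),0\}\ge s+\tfrac12(|t|-s)_+.$$
Write $y_k=(s_k,0)$, so that $s_1=1$. With $v_k=16\gamma_k/(\varepsilon\alpha)$ we have
$$x_{k+1}=s_k(1-\gamma_k-\delta v_k,\,-v_k).$$
The split step moves this point at least a fraction $\varepsilon$ of the way to its projection on $Q$, and $P_C$ does not decrease the first coordinate. Hence
$$s_{k+1}\ge s_k\Big(1-\gamma_k-\delta v_k+\frac\varepsilon2(v_k-1)_+\Big).$$

If $\gamma_k\ge\alpha$, then $v_k\ge16/\varepsilon$. Since $\gamma_k+\delta v_k\le\varepsilon v_k/32$, the factor in parentheses is at least $\varepsilon v_k/4\ge4$.

If $\gamma_k<\alpha$, then $\gamma_k+\delta v_k\le\frac12$. The factor is then at least $\exp(-2\gamma_k-2\delta v_k)$, where $\delta v_k=\kappa\gamma_k/(4L\alpha^2)$.

Multiply these bounds and use $\|x_{n+1}\|\ge\|y_{n+1}\|=s_{n+1}$. □

**Theorem 3.2.** *Let $h$ be a gauge.*

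*(i) If (H) holds, there is a random schedule with independent terms such that, for every problem with self-adjoint $D$ and $\|D\|\le L$, every run converges to $q$ almost surely and satisfies*
$$\mathbb E\log\Omega\lesssim Lh(L)^2. \tag{13}$$

*(ii) If (H) fails, no deterministic or random schedule satisfies (13) on the problems of Proposition 3.1, whichever steps satisfying (3) are used.*

*Proof.* (i) *Construction.* Partition the positive integers into consecutive intervals $J=[j_0,j_1]$, where $j_1$ is the least integer with $j_1\ge2j_0$ and $h_{j_0}+\dots+h_{j_1}\ge1$. For $j\in J$ put
$$\sigma_j=h_j+\dots+h_{j_1},\qquad\omega_j=h_j\sigma_j,\qquad Z=\sum_{j\in J}2^j\omega_j.$$
Then
$$1\le\sigma_{j_0}\le j_0+1,\qquad\tfrac12\sigma_k^2\le\sum_{j=k}^{j_1}\omega_j\le\sigma_k^2\quad(k\in J), \tag{14}$$
so $Z\ge1$. The $\omega_j$ are nonincreasing on $J$. For $j\le k$ in $J$ we have $\sigma_j\le\sigma_k+(k-j)h_j$ and $h_k\le\sigma_k$. Thus (8) gives
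$$\omega_j\lesssim(1+k-j)^{2c+1}\omega_k. \tag{15}$$

The schedule has one stage for each $J$, in order. The stage consists of $\lceil Z\rceil$ terms with
$$\mathbb P(\gamma_n=2^{-j})=2^j\omega_j/Z\qquad(j\in J),$$
and all terms are independent. Clearly $\gamma_n\to0$. Each stage has expected sum at least $\frac12$. Since the terms are bounded and independent, $\sum\gamma_n=\infty$ almost surely.

*One step.* Put
$$V_n=R^2+\|x_n-q\|^2,\qquad t=\big(2L\langle Be_n,e_n\rangle/V_n\big)^{1/2}\in[0,2L].$$
Both are determined before $\gamma=\gamma_n$ is drawn. Self-adjointness gives $\|Be_n\|^2\le L\langle Be_n,e_n\rangle$, so (7) implies
$$V_{n+1}/V_n\le1+\gamma+t^2\gamma^2-t^2\gamma/L.$$
Consequently
$$(V_{n+1}/V_n)^{1/4}\le\begin{cases}1+\gamma+t^2\gamma^2-t^2\gamma/(4L),&t\gamma\le1,\\1+\gamma+(t\gamma)^{1/2},&t\gamma>1.\end{cases}$$
In stage $J$ the conditional expectation of the left side is therefore at most $1+\Phi_J(t)/Z$, where, with all sums over $j\in J$,
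$$\Phi_J(t)=\sum\omega_j+\sum_{2^j<t}\omega_j(2^jt)^{1/2}+\sum_{2^j\ge t}\omega_j2^{-j}t^2-\frac{t^2}{4L}\sum_{2^j\ge t}\omega_j. \tag{16}$$

*One stage.* Consider a stage with $2^{j_0}\le L$. By (14), $\sum\omega_j\lesssim\log^2L$. Each coefficient of $\omega_j$ in the two middle sums of (16) is at most $\min\{t,(2^{j_1}t)^{1/2}\}$. Hence
$$\Phi_J(t)\lesssim L^{3/4}\log^2L\quad\text{if }t\le\sqrt L\text{ or }2^{j_1}\le\sqrt L.$$

Otherwise, let $k$ be the least index in $J$ with $2^k\ge t$, or let $k=j_1$ if there is none. Then $2^k>\sqrt L$, so $h_k\lesssim h(L)$. The third sum in (16) is at most $2t\omega_k$. If the second sum is nonempty, then $2^k<2t$, and (15) bounds that sum by a constant times $t\omega_k$.

If $2^k\ge t$, then (14) gives
$$\Phi_J(t)-\sum\omega_j\le Kh_k\,t\sigma_k-\frac{(t\sigma_k)^2}{8L}\le2K^2Lh_k^2.$$
If $2^k<t$, then $k=j_1$ and $\omega_k=h_k^2$, so $t\omega_k\le2Lh_k^2$. In both cases $\Phi_J(t)\lesssim\log^2L+Lh(L)^2$.

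*Conclusion.* At most $\log_2L$ stages have $2^{j_0}\le L$. Because $j_1\ge2j_0$, at most two of them have $2^{j_1}>\sqrt L$. By Lemma 2.3,
$$\Lambda:=2\sum_{J:\,2^{j_0}\le L}\ \sup_{0\le t\le2L}\Phi_J(t)\lesssim Lh(L)^2+L^{3/4}\log^3L\lesssim Lh(L)^2.$$

Let $n_0$ be the first index after these stages. For $n$ in stage $J$, put $\phi_n=Z^{-1}\sup_{[0,2L]}\Phi_J\ge0$. Then $V_n^{1/4}/\prod_{k<n}(1+\phi_k)$ is a nonnegative supermartingale, and $\sum_{n<n_0}\phi_n\le\Lambda$. The maximal inequality yields
$$\mathbb P\Big(\max_{n\le n_0}V_n>u^4e^{4\Lambda}V_1\Big)\le1/u\qquad(u\ge1).$$
For $n\ge n_0$ we have $\gamma_nL\le1$, so (7) gives $\rho_{n+1}\le\rho_n$. Since $V_1\le2R^2$, it follows that $\mathbb P(\Omega>\sqrt2\,u^2e^{2\Lambda})\le1/u$. Hence $\mathbb E\log\Omega\le2\Lambda+3$. Lemma 2.2 gives convergence.

(ii) Suppose that (13) holds with constant $K$. Fix $n$, and let $j\ge5$ satisfy $m_j>0$. Apply Proposition 3.1 with
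$$\alpha=2^{-j},\qquad L=2^{j+1}\kappa M_j/m_j.$$
Taking expectations in (12), and using (10) and $h(L)\le h_j$, we get
$$2^{j-2}m_j\le2M_j+2^{j+1}K\kappa h_j^2M_j/m_j.$$
Thus $X=m_j/\sqrt{M_j}$ satisfies $X^2\le2^{3-j}\sqrt{M_j}\,X+8K\kappa h_j^2$. It follows that
$$\frac{m_j}{\sqrt{M_5}}\le X\le2^{3-j}\sqrt{M_5}+\sqrt{8K\kappa}\,h_j.$$
Summing over these $j$ gives $\sqrt{M_5}\le\frac12\sqrt{M_5}+\sqrt{8K\kappa}\sum h_j$. If (H) fails, $M_5$ is bounded independently of $n$, a contradiction. □

**Remark 3.1.** With $\xi_n=1$, the run in Proposition 3.1 is (1) for the nonexpansive mapping $T=P_CP_Q$. So part (ii) also applies to the method of Marino and Xu. In terms of $\psi(L)=Lh(L)^2$, condition (H) reads $\int^\infty\sqrt{\psi(L)/L^3}\,dL=\infty$. An integral of this form occurs in Nikolskii's work on weighted approximation [15], which we do not use.

**Remark 3.2.** The expectation in (ii) cannot be replaced by a quantile. Take increasing integers $\ell_i\ge2$ and a uniformly random residue class modulo $m$. For each $i$ in that class, use $\ell_i$ steps of size $1/\ell_i$. If $D$ is self-adjoint and $\ell_i\le L<\ell_{i+1}$, then (7) gives $\Omega\le L^{\ell_1+\dots+\ell_{i-1}}$ with probability at least $1-1/m$. For sparse $\{\ell_i\}$ this exponent grows arbitrarily slowly with $L$.

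We now allow the scheme itself to change. Call a problem *free* if $C=H_1$, $Q=H_2$, $F_1=F_2=0$, $T_i=I$, $x_1=0$, and $\tau f\equiv u$ is constant. Such a problem is the equation $Dq=u$. A method is *nonadaptive* if its iterates on free problems have the form $x_n=U_n(D)u$, where the $U_n$ are real polynomials, possibly random, that do not depend on the problem.

**Theorem 3.3.** *Let $h$ be a gauge.*

*(i) If (H) holds, there is a deterministic nonadaptive method which, on every problem with self-adjoint $D$ and $\|D\|\le L$, converges to $q$ with $\log\Omega\lesssim\sqrt L\,h(L)$. The bound includes its inner iterates.*

*(ii) If (H) fails, no nonadaptive method converges to $q$ almost surely with $\mathbb E\log\Omega\lesssim\sqrt L\,h(L)$ on all free problems in $\mathbb R$.*

*(iii) If (H) fails, no nonadaptive method converges to $q$ almost surely with $\mathbb E\log\Omega\lesssim Lh(L)$ on all free problems in $\mathbb R^2$, where $D$ need not be self-adjoint.*

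*Proof.* (i) Let $\gamma_n=1/(n+1)$. Cut the sequence $\{\beta_k\}$ of Lemma 2.3 into consecutive finite blocks so that the $n$th block $\alpha_1,\dots,\alpha_m$ satisfies $\sum_{i<j}\alpha_i\alpha_j\ge\gamma_n$. This is possible because $\sum\beta_k=\infty$. Scale each block down until equality holds.

Keep the first two lines of (2). Starting from $v_0=y_n$ and $\pi_0=0$, replace the third line by
$$v_l=v_{l-1}+\alpha_l\pi_{l-1},\qquad\pi_l=\pi_{l-1}-\alpha_l\big(Dv_{l-1}-\tau f(x_n)\big)\qquad(1\le l\le m), \tag{17}$$
and $x_{n+1}=v_m$. This is Euler's method for an oscillator released from rest. For the use of such restarted flows in optimization, see [16].

The method is nonadaptive. Induction on $l$ gives
$$v_l-q=P_l(D)e_n+Y_l(D)d_n,$$
where
$$P_l(t)=\operatorname{Re}\prod_{j\le l}(1+\mathrm i\alpha_j\sqrt t)=1-tY_l(t),\qquad Y_l=\sum_{i<j\le l}\alpha_i\alpha_jP_{i-1}.$$
Put $\Pi_n=\prod_{j\le m}(1+\alpha_j^2L)^{1/2}$. On $[1,L]$ we have $|P_l|\le\Pi_n$ and $|Y_l|\le\gamma_n\Pi_n$. By the spectral theorem,
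$$\|v_l-q\|\le(1+\gamma_n)\Pi_n\rho_n.$$

If $\gamma_nL\le1$, induction gives $1-\gamma_nL\le P_l\le1$ on $[1,L]$. On that interval, therefore,
$$\gamma_n-\gamma_n^2L\le Y_m\le\gamma_n,\qquad0\le P_m\le1-\gamma_n+\gamma_n^2L, \tag{18}$$
and so $\rho_{n+1}\le(1+\gamma_n^2L)\rho_n$. Now $\prod_{\gamma_nL>1}(1+\gamma_n)\le L$ and $\sum_{\gamma_nL\le1}\gamma_n^2L\le2$. Thus all inner and outer iterates lie within distance
$$2e^2LR\prod_k(1+\beta_k^2L)^{1/2} \tag{19}$$
of $q$. The claimed bound follows from (9) with $X=\sqrt L$, since $h(\sqrt L)\lesssim h(L)$ and $\log L\lesssim\sqrt L\,h(L)$.

Finally, $x_{n+1}=y_n-Y_m(D)(Dy_n-\tau f(x_n))$. By (18), Lemma 2.2 applies.

(ii) Put $P_n(t)=1-tU_n(t)$. On a free problem, $x_n-q=-P_n(D)q$ and $R=\|q\|$. For real $y$ take $D=1+y^2$ on $\mathbb R$, and let $W_n(y)=P_n(1+y^2)$. Then $W_n(\mathrm i)=1$, and the overshoot satisfies $\Omega(y)\ge\sup_n|W_n(y)|$.

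By Fubini's theorem, almost surely $W_n(y)\to0$ for almost every $y$. If the bound held and (H) failed, we would also have
$$\mathbb E\int_{\mathbb R}\frac{\log\Omega(y)}{1+y^2}\,dy\lesssim\int_{\mathbb R}\frac{\sqrt{2+y^2}\;h(2+y^2)}{1+y^2}\,dy<\infty.$$
This contradicts Lemma 2.4.

(iii) Identify $\mathbb R^2$ with $\mathbb C$, and let $D$ be multiplication by $1+\mathrm iy$. Repeat the argument with $W_n(y)=P_n(1+\mathrm iy)$ and $L=2+|y|$. □

Taking $h$ to be a nonpositive power of $1+\log L$ gives the thresholds stated in the abstract.

**Corollary 3.1.** *Let $a\ge0$, and consider all problems with self-adjoint $D$.*

*(i) Some schedule gives $\log\Omega\lesssim L/\log^aL$ if and only if $a\le1$.*

*(ii) Some random schedule gives $\mathbb E\log\Omega\lesssim L/\log^aL$ if and only if $a\le2$.*

*(iii) Some convergent nonadaptive method gives $\mathbb E\log\Omega\lesssim\sqrt L/\log^aL$ if and only if $a\le1$.*

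These statements concern the size of the iterates. We make no claim that the methods attaining the thresholds converge quickly.

## 4. APPLICATIONS AND NUMERICAL EXAMPLE

### 4.1. Application to Optimization Problem

If $D$ is self-adjoint and $\tau f\equiv u$, then $q$ minimizes $\frac12\langle Dx,x\rangle-\langle u,x\rangle$ over $\Gamma$. With the single constraint $x\in C$, scheme (2) is projected gradient descent, which long steps accelerate when $L$ is known [5]. One additional projection removes this acceleration.

**Theorem 4.1.** *Let $\kappa=(64/\varepsilon)^2$ and $L\ge4\kappa$. Let $\gamma_1,\dots,\gamma_n$ be positive and possibly random. They may depend on $L$ and $n$, but not on the problem. Then there is a problem as in Proposition 3.1, with $\|D\|\le L$ and $\|x_1-q\|=1$, on which every run satisfies*
$$\mathbb E\log\|x_{n+1}-q\|\ge-8e^4\kappa\,n/L.$$

*Proof.* Let $k=\lfloor\log_2(L/\kappa)\rfloor$. For $2\le j\le k$, let $X_j$ be the expectation of the right side of (12) with $\alpha=2^{-j}$. If some $X_j\ge0$, we are done. Otherwise (10) gives
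$$M_j\le(1+2^{2-j}+\kappa2^j/L)M_{j+1}\qquad(2\le j\le k).$$
The product of these factors is at most $e^4$, and $M_{k+1}\le n2^{-k}\le2\kappa n/L$. Hence $X_2\ge-4M_3\ge-8e^4\kappa n/L$. □

On these problems the constant choice $\gamma_k=1/L$ gives $\|x_{n+1}-q\|\le(1-1/L)^n$. So the order $n/L$ is exact.

All our lower bounds require the parameters to be chosen in advance. For self-adjoint $D$, one extra application of $D$ per iteration restores (5): it suffices to truncate the schedule at Cauchy's exact line search step.

**Proposition 4.1.** *Consider any problem with self-adjoint $D$. Let $\{\alpha_n\}\subset(0,1)$ be a schedule and put $g_n=Dy_n-\tau f(x_n)$. In (2) take*
$$\gamma_n=\min\{\alpha_n,\ \|g_n\|^2/\langle Dg_n,g_n\rangle\},$$
*with $\gamma_n=\alpha_n$ if $g_n=0$. Then $\Omega=1$ and $x_n\to q$.*

*Proof.* Omit the indices. Since $g=Be+(e-d)$, the Cauchy–Schwarz inequality gives
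$$\|g\|^4\le\big(\langle Be,e\rangle+\|e-d\|^2\big)\langle Dg,g\rangle.$$
Thus $\gamma\|g\|^2\le\langle Be,e\rangle+\|e-d\|^2$. Also
$$2\langle g,e\rangle=2\langle Be,e\rangle+\|e-d\|^2+\|e\|^2-\|d\|^2.$$
Together these yield
$$\|x_{n+1}-q\|^2=\|e-\gamma g\|^2\le(1-\gamma)\|e\|^2+\gamma\|d\|^2\le\rho_n^2.$$
Hence $\rho_n=R$ for all $n$. Finally, $\gamma_n=\alpha_n$ once $\alpha_n\le1/\|D\|$, so Lemma 2.2 applies. □

### 4.2. Numerical Example

Take $H_1=\mathbb R$ with no constraints, $f=0$, $D=101$, $x_1=1$ and $\gamma_n=1/(n+1)$. Then (2) gives
$$|x_n|=\prod_{k=2}^n\Big|1-\frac{101}k\Big|=\frac1{100}\binom{100}{n}.$$
Here $R=1$ and $x_n\to0$, but $|x_{50}|>10^{27}$.

The derivation of (19) applies to any positive sequence $\{\beta_k\}$ with divergent sum. For $\beta_k=1/k$, Euler's product formula shows that scheme (17) satisfies
$$\Omega\le2e^2L\Big(\frac{\sinh\pi\sqrt L}{\pi\sqrt L}\Big)^{1/2}.$$
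Its overshoot is therefore less than $2\cdot10^9$ on every problem with self-adjoint $D$ and $\|D\|\le101$. The rule of Proposition 4.1 gives $\Omega=1$ on all these problems.
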